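# Blackwell approachability with partial monitoring: a short proof of the optimal convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Perchet proved that, in a finite game with partial monitoring, every approachable polytope can be approached at rate $T^{-1/3}$, and at rate $T^{-1/2}$ if the signals are outcome-dependent. We give a short proof, with smaller constants. Along with each mixed action, the decision maker picks a linear function of the signal laws which bounds the payoff from above. By linear programming duality, these upper bounds form a bilinear game satisfying Blackwell's condition. Blackwell's original strategy, run on unbiased estimates, then attains both rates.

## 1. Introduction

In Blackwell's approachability problem [Bla56], a decision maker tries to bring an average of vector payoffs close to a target set, whatever Nature does. With full information, the rate $T^{-1/2}$ follows from the minimax theorem and the expansion of a square. With partial monitoring, only a random signal is observed at each stage, and the known proof of the optimal rates is much longer. We show that Blackwell's argument still suffices, once the action set of the decision maker has been suitably enlarged.

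**1.1. Previous work.** Following Rustichini's work on regret [Rus99], Perchet [Per11] characterized the convex sets that are approachable with partial monitoring. Mannor, Perchet and Stoltz [MPS14] obtained the rate $T^{-1/5}$ for polytopes. They reduce the target to an orthant and replace each payoff coordinate by its worst value among those compatible with the signal laws. In [MPS13], they build projection strategies on these surrogate payoffs.

The closest work is that of Kwon and Perchet. Their main result [KP17, Theorem 6.1] is an efficient strategy which, if the orthant $\mathbb R^d_-$ is approachable and $T$ exceeds an explicit threshold, guarantees

$$
\mathbb E\left[\mathbf d_2(\bar g_T,\mathbb R^d_-)\right]\leqslant \frac{16\|\mathbf g\|_2^{1/3}\Lambda^{2/3}}{T^{1/3}}+\frac{4\|\mathbf g\|_2}{\sqrt T}+\frac{6\|\mathbf g\|_2^{2/3}\Lambda^{1/3}}{T^{2/3}},\qquad \Lambda:=L_{\mathbf r}|\mathcal I||\mathcal K||\mathcal A|. \tag{1}
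$$

Here $|\mathcal I|$ is the number of actions and $L_{\mathbf r}$ is a Lipschitz constant of the surrogate payoff. The finite sets $\mathcal K$ and $\mathcal A$ come from two decompositions into cells, recalled in Appendix A. They also obtain the rate $T^{-1/2}$ for outcome-dependent signals. Both exponents are optimal, the first by [CBLS06] and the second already with full information. We know of no other proof of these upper bounds.

Our construction also has ancestors in regret minimization. Writing losses exactly as linear functions of the signal laws goes back to [PS01, CBLS06]. Choosing a possibly biased estimator together with the mixed action is the principle of *exploration by optimisation* [LS20]. Lattimore [Lat22] applied that principle to Rustichini's regret, and asked whether his methods extend to approachability.

**1.2. Main contributions.** We construct a strategy which guarantees, for every $T\geqslant1$,

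$$
\mathbb E\left[\mathbf d_2(\bar g_T,\mathbb R^d_-)\right]\leqslant \frac{5\|\mathbf g\|_2^{1/3}(L|\mathcal I|)^{2/3}}{T^{1/3}}+\frac{\|\mathbf g\|_2}{\sqrt T}.
$$

One may take $L=L_{\mathbf r}$, so this implies (1) and removes the factor $|\mathcal K||\mathcal A|$. The same proof covers outcome-dependent signals.

The difficulty in earlier work is that the surrogate payoff is not linear in the signal laws, so an unbiased estimate of these laws cannot simply be plugged in. In [KP17], this is handled by guessing a cell on which the surrogate is affine, and making the guesses correct on average through a game of higher dimension. Our observation is that the surrogate is *concave* in the signal laws. Its supporting linear functions are therefore upper bounds everywhere, and no guess has to be correct. The proof needs no cell decomposition, no lifted payoff space, no regret bound and no exponential concentration inequality.

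**1.3. Outline.** Sections 2 and 3 set up the problem. Section 4 defines the strategy and Section 5 proves the main result. Section 6 treats outcome-dependent signals. These sections use no result of [KP17]. Section 7 discusses computation and almost-sure convergence.

Our strategy differs from that of [KP17]. Appendix A compares the constants, and shows that our argument also gives (1) for the original strategy.

**1.4. Notation.** Superscripts index coordinates. Inequalities between vectors, and the positive part $v_+$, are understood coordinatewise. The Euclidean distance from $v$ to the negative orthant is $\mathbf d_2(v,\mathbb R^d_-)=\|v_+\|_2$, and

$$
v\leqslant w+\xi\quad\Longrightarrow\quad \|v_+\|_2\leqslant\|w_+\|_2+\|\xi\|_2. \tag{2}
$$

We write $\|W\|$ for the Euclidean operator norm of a matrix, and $\|X\|_{\mathbb L^2}:=(\mathbb E\|X\|_2^2)^{1/2}$ for a random vector. A *polyhedron* is a finite intersection of closed half-spaces, and a *polytope* is a bounded polyhedron.

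## 2. The game

**2.1. Ingredients.** The model is that of [KP17]. The decision maker and Nature have finite action sets $\mathcal I$ and $\mathcal J$, and $\mathcal S$ is a finite set of signals. The decision maker knows the payoff function $\mathbf g:\mathcal I\times\mathcal J\to\mathbb R^d$ and the signal function $\mathbf s:\mathcal I\times\mathcal J\to\Delta(\mathcal S)$, where $\Delta(\cdot)$ denotes the set of probability distributions. Both functions are extended bilinearly to mixed actions. We set $\|\mathbf g\|_2:=\max_{i,j}\|\mathbf g(i,j)\|_2$ and exclude the trivial case $\mathbf g=0$.

**2.2. The play.** At stage $t$, the decision maker selects $p_t\in\Delta(\mathcal I)$ as a function of his past actions and signals. Nature selects $y_t\in\Delta(\mathcal J)$ as a function of the whole past. Actions $i_t\sim p_t$ and $j_t\sim y_t$ are drawn independently. The decision maker sees a signal $s_t\sim\mathbf s(i_t,j_t)$, but not the payoff $g_t:=\mathbf g(i_t,j_t)$.

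We write $\bar g_T:=\frac1T\sum_{t=1}^Tg_t$, and $\mathbb E_t$ for the expectation given everything that precedes the draw of $(i_t,j_t)$.

**2.3. Flags.** The *flag* of $y\in\Delta(\mathcal J)$ is the list of signal laws

$$
\mathbf f(y):=(\mathbf s(i,y))_{i\in\mathcal I}\in\mathbb R^{\mathcal S\times\mathcal I}.
$$

It is linear in $y$, and its coordinates sum to $|\mathcal I|$. We denote by $\mathcal F:=\mathbf f(\Delta(\mathcal J))$ the polytope of flags, and set $f_t:=\mathbf f(y_t)$.

## 3. Approachability

**Definition 3.1.** A closed convex set $\mathcal C\subset\mathbb R^d$ is *approachable* if, for some strategy of the decision maker, $\mathbb E[\mathbf d_2(\bar g_T,\mathcal C)]$ tends to $0$ uniformly over the strategies of Nature.

We need only the easy half of Perchet's characterization, and we include its proof.

**Proposition 3.2** ([Per11])**.** *Let $\mathcal C$ be approachable. For every $f\in\mathcal F$, there exists $x\in\Delta(\mathcal I)$ such that $\mathbf g(x,y)\in\mathcal C$ for all $y\in\mathbf f^{-1}(f)$.*

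*Proof.* Fix an approaching strategy, and let Nature play the same $y\in\mathbf f^{-1}(f)$ at every stage. The law of $(i_t,s_t)_{t\geqslant1}$ depends on $y$ only through $f$, and hence so does $q_T:=\mathbb E[\frac1T\sum_{t=1}^Tp_t]$. Since $\mathbb E[\bar g_T]=\mathbf g(q_T,y)$, Jensen's inequality gives $\mathbf d_2(\mathbf g(q_T,y),\mathcal C)\to0$. Take for $x$ a cluster point of $(q_T)$. □

**3.1. Reduction to the orthant.** This step is standard [MPS14]. Let $\mathcal C=\{v: Av\leqslant b\}$ be a nonempty polyhedron. Hoffman's bound [Hof52] provides a constant $H$ such that, for all $v$,

$$
\mathbf d_2(v,\mathcal C)\leqslant H\,\|(Av-b)_+\|_2 .
$$

Conversely, $\|(Av-b)_+\|_2\leqslant\|A\|\,\mathbf d_2(v,\mathcal C)$ by (2). Approaching $\mathcal C$ with payoffs $\mathbf g(i,j)$ is thus equivalent, at the same rate, to approaching the negative orthant with payoffs $A\mathbf g(i,j)-b$.

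*From now on, the target is $\mathbb R^d_-$ and it is assumed to be approachable.*

## 4. Construction of the strategy

Besides von Neumann's minimax theorem, we use two textbook facts [Sch86, Chapters 7 and 8].

- *Duality.* If the set $\{y\geqslant0: My=f\}$ is nonempty and $\langle c|y\rangle\leqslant0$ on it, then some $w$ satisfies $M^\top w\geqslant c$ and $\langle w|f\rangle\leqslant0$.
- *Minkowski–Weyl.* A nonempty polyhedron $\{v:Av\leqslant b\}$ is the sum of a polytope and of its recession cone $\{v:Av\leqslant0\}$.

**4.1. Linear upper bounds on the payoff.** Let $\mathcal P$ be the set of pairs $(x,W)$, where $x\in\Delta(\mathcal I)$ and $W:\mathbb R^{\mathcal S\times\mathcal I}\to\mathbb R^d$ is linear, such that

$$
\mathbf g(x,y)\leqslant W\mathbf f(y)\qquad\text{for all }y\in\Delta(\mathcal J). \tag{3}
$$

It is enough to check (3) at the pure actions $j\in\mathcal J$. These are finitely many inequalities, linear in the pair $(x,W)$, so $\mathcal P$ is a polyhedron.

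**Lemma 4.1.** *There exists a polytope $\mathcal Q\subset\mathcal P$ such that*

$$
\forall f\in\mathcal F,\quad\exists (x,W)\in\mathcal Q,\qquad Wf\leqslant0. \tag{4}
$$

*Proof.* Let $f\in\mathcal F$, and take $x$ from Proposition 3.2. Let $M$ be the matrix with columns $\mathbf f(j)$, $j\in\mathcal J$. Summing the coordinates of $My=f$ gives $\sum_jy^j=1$, so

$$
\{y\geqslant0:My=f\}=\mathbf f^{-1}(f).
$$

Each coordinate $\mathbf g^n(x,\cdot)$ is nonpositive on this set. By duality, there is a vector $w_n$ with

$$
\mathbf g^n(x,j)\leqslant\langle w_n|\mathbf f(j)\rangle\quad\text{for all }j\in\mathcal J,\qquad\text{and}\qquad\langle w_n|f\rangle\leqslant0 .
$$

The matrix $W$ with rows $w_1,\dots,w_d$ satisfies $(x,W)\in\mathcal P$ and $Wf\leqslant0$.

Now write $\mathcal P=\mathcal Q+\mathcal R$, where $\mathcal Q$ is a polytope and $\mathcal R$ is the recession cone. This decomposition does not depend on $f$, and $\mathcal Q\subset\mathcal P$ because $0\in\mathcal R$. As $\Delta(\mathcal I)$ is bounded, $\mathcal R$ consists of the pairs $(0,U)$ with $U\mathbf f(j)\geqslant0$ for all $j$. Thus $(x,W-U)\in\mathcal Q$ for some such $U$, and $(W-U)f\leqslant Wf\leqslant0$. □

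We fix any polytope $\mathcal Q\subset\mathcal P$ satisfying (4), and any $L>0$ such that $\|W\|\leqslant L$ for all $(x,W)\in\mathcal Q$.

**4.2. The auxiliary game.** Let the decision maker choose $(x,W)\in\mathcal Q$, let Nature choose $f\in\mathcal F$, and let the payoff be $Wf$. This game is bilinear, and (4) is Blackwell's condition for $\mathbb R^d_-$. We use it in the following form.

**Lemma 4.2.** *For every $z\in\mathbb R^d_+$, there exists $(x,W)\in\mathcal Q$ such that*

$$
\langle z|Wf\rangle\leqslant0\qquad\text{for all }f\in\mathcal F. \tag{5}
$$

*Proof.* The sets $\mathcal Q$ and $\mathcal F$ are polytopes. By the minimax theorem and (4),

$$
\min_{(x,W)\in\mathcal Q}\ \max_{f\in\mathcal F}\ \langle z|Wf\rangle=\max_{f\in\mathcal F}\ \min_{(x,W)\in\mathcal Q}\ \langle z|Wf\rangle\leqslant0.\qquad\square
$$

**4.3. The strategy for the initial game.** Let $u$ be the uniform distribution on $\mathcal I$, let $(e_{s,i})$ be the canonical basis of $\mathbb R^{\mathcal S\times\mathcal I}$, and let $(\gamma_t)_{t\geqslant1}$ be a sequence in $(0,1]$. At stage $t$:

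- set $z_t:=\big(\sum_{\tau<t}\hat g_\tau\big)_+$;
- take the pair $(x_t,W_t)$ given by Lemma 4.2 for $z=z_t$;
- draw $i_t$ from $p_t:=(1-\gamma_t)x_t+\gamma_tu$, and observe $s_t$;
- set $\hat f_t:=e_{s_t,i_t}/p_t^{i_t}$ and $\hat g_t:=W_t\hat f_t$.

One pair is fixed in advance for each $z$. Each $z_t$ takes finitely many values, so no question of measurability arises.

The vector $\hat f_t$ is the usual importance-weighted estimator of the flag, also used in [KP17]. The event $\{s_t=s,\ i_t=i\}$ has conditional probability $p_t^if_t^{s,i}$. Hence

$$
\mathbb E_t[\hat f_t]=f_t\qquad\text{and}\qquad\mathbb E_t\|\hat f_t\|_2^2=\sum_{i\in\mathcal I}\frac1{p_t^i}\leqslant\frac{|\mathcal I|^2}{\gamma_t}. \tag{6}
$$

## 5. Main result

**Theorem 5.1.** *Run the strategy of Section 4.3 with*

$$
\gamma_t=\min\{1,\gamma_0t^{-1/3}\},\qquad\gamma_0=\left(\frac{L|\mathcal I|}{\|\mathbf g\|_2}\right)^{2/3}.
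$$

*Then, for every strategy of Nature and every $T\geqslant1$,*

$$
\mathbb E\left[\mathbf d_2(\bar g_T,\mathbb R^d_-)\right]\leqslant\left\|\mathbf d_2(\bar g_T,\mathbb R^d_-)\right\|_{\mathbb L^2}\leqslant\frac{5\|\mathbf g\|_2^{1/3}(L|\mathcal I|)^{2/3}}{T^{1/3}}+\frac{\|\mathbf g\|_2}{\sqrt T}.
$$

*Remark 5.2.* Proposition A.2 shows that one may take $L=L_{\mathbf r}$. The bound is then smaller than (1), term by term.

The proof has two steps. The sum of the $\hat g_t$ stays close to $\mathbb R^d_-$ (Lemma 5.3), and it dominates the sum of the $g_t$ up to a small error (Lemma 5.4). Both estimates involve

$$
V_T:=\sum_{t=1}^T\mathbb E\|\hat f_t\|_2^2,\qquad\text{for which}\qquad\sum_{t=1}^T\mathbb E\|\hat g_t\|_2^2\leqslant L^2V_T.
$$

**5.1. The estimated payoffs approach the orthant.** This step is Blackwell's computation [Bla56].

**Lemma 5.3.** $\ \big\|\big(\sum_{t=1}^T\hat g_t\big)_+\big\|_{\mathbb L^2}\leqslant L\sqrt{V_T}$.

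*Proof.* We have $\sum_{\tau\leqslant t}\hat g_\tau\leqslant z_t+\hat g_t$, so (2) with $w=0$ gives

$$
\|z_{t+1}\|_2^2\leqslant\|z_t+\hat g_t\|_2^2=\|z_t\|_2^2+2\langle z_t|\hat g_t\rangle+\|\hat g_t\|_2^2 .
$$

By (6) and (5), $\mathbb E_t\langle z_t|\hat g_t\rangle=\langle z_t|W_tf_t\rangle\leqslant0$. Take expectations and sum over $t$, starting from $z_1=0$. □

**5.2. From estimated payoffs to actual payoffs.**

**Lemma 5.4.** *We have $\sum_{t=1}^Tg_t\leqslant\sum_{t=1}^T\hat g_t+\xi_T$ for a random vector $\xi_T$ such that*

$$
\|\xi_T\|_{\mathbb L^2}\leqslant L\sqrt{V_T}+\|\mathbf g\|_2\sqrt T+2\|\mathbf g\|_2\sum_{t=1}^T\gamma_t .
$$

*Proof.* By (3) and (6), $\mathbf g(x_t,y_t)\leqslant W_tf_t=\mathbb E_t[\hat g_t]$. Also $\mathbb E_t[g_t]=\mathbf g(p_t,y_t)$. Therefore

$$
g_t-\hat g_t\leqslant\big(\mathbb E_t[\hat g_t]-\hat g_t\big)+\big(g_t-\mathbb E_t[g_t]\big)+\gamma_t\big(\mathbf g(u,y_t)-\mathbf g(x_t,y_t)\big).
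$$

Let $\xi_T$ be the sum of the right-hand sides over $t\leqslant T$. The first two terms are martingale differences, with second moments at most $\mathbb E\|\hat g_t\|_2^2$ and $\|\mathbf g\|_2^2$ respectively. By orthogonality of martingale differences, their sums have $\mathbb L^2$ norms at most $L\sqrt{V_T}$ and $\|\mathbf g\|_2\sqrt T$. The third term has norm at most $2\gamma_t\|\mathbf g\|_2$. □

**5.3. Final bound.** The two lemmas and (2) give

$$
\left\|\mathbf d_2(\bar g_T,\mathbb R^d_-)\right\|_{\mathbb L^2}\leqslant\frac{2L\sqrt{V_T}}{T}+\frac{2\|\mathbf g\|_2}{T}\sum_{t=1}^T\gamma_t+\frac{\|\mathbf g\|_2}{\sqrt T}. \tag{7}
$$

Suppose that $T\geqslant\gamma_0^3$. Then $\gamma_t\geqslant\gamma_T=\gamma_0T^{-1/3}$ for $1\leqslant t\leqslant T$. Using (6), we get

$$
\sqrt{V_T}\leqslant|\mathcal I|\,\gamma_0^{-1/2}\,T^{2/3}\qquad\text{and}\qquad\sum_{t=1}^T\gamma_t\leqslant\gamma_0\int_0^Tt^{-1/3}\,\mathrm dt=\frac32\gamma_0T^{2/3}. \tag{8}
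$$

Since $L|\mathcal I|\gamma_0^{-1/2}=\|\mathbf g\|_2\gamma_0$, the first two terms of (7) add up to at most

$$
5\|\mathbf g\|_2\,\gamma_0\,T^{-1/3}=5\|\mathbf g\|_2^{1/3}(L|\mathcal I|)^{2/3}\,T^{-1/3}.
$$

If $T<\gamma_0^3$, this quantity exceeds $\|\mathbf g\|_2$, which always bounds $\mathbf d_2(\bar g_T,\mathbb R^d_-)$. Theorem 5.1 is proved. □

## 6. Outcome-dependent signals

Suppose that $\mathbf s(i,j)$ depends only on $j$. One signal then gives information on the whole flag. We run the strategy of Section 4.3 with

$$
\gamma_t:=0\qquad\text{and}\qquad\hat f_t:=\sum_{i\in\mathcal I}e_{s_t,i}.
$$

**Theorem 6.1.** *For every strategy of Nature and every $T\geqslant1$, this strategy satisfies*

$$
\left\|\mathbf d_2(\bar g_T,\mathbb R^d_-)\right\|_{\mathbb L^2}\leqslant\frac{\|\mathbf g\|_2+2L\sqrt{|\mathcal I|}}{\sqrt T}.
$$

*Proof.* The only property of the estimator used in Lemmas 5.3 and 5.4 is $\mathbb E_t[\hat f_t]=f_t$, which still holds. Apply (7) with $\gamma_t=0$ and $V_T=|\mathcal I|T$. □

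With $L=L_{\mathbf r}$, this improves on the bound $(4\|\mathbf g\|_2+8L_{\mathbf r}\sqrt{|\mathcal I|}\,|\mathcal K||\mathcal A|)/\sqrt T$ of [KP17, Theorem 7.2].

## 7. Discussion

**7.1. Computational efficiency.** Each stage amounts to solving one matrix game, between the vertices of $\mathcal Q$ and the actions in $\mathcal J$. Its size does not depend on $t$.

One can also avoid computing $\mathcal Q$. The proof of (7) uses only that $(x_t,W_t)$ satisfies (3), (5) and a bound on $\|W_t\|$. So let $(x_t,W_t)$ minimize the largest absolute entry of $W$ subject to

$$
x\in\Delta(\mathcal I),\qquad\mathbf g(x,j)\leqslant W\mathbf f(j),\qquad\langle z_t|W\mathbf f(j)\rangle\leqslant0\qquad(j\in\mathcal J).
$$

This is a linear program whose numbers of variables and constraints are polynomial in $d$, $|\mathcal I|$, $|\mathcal J|$ and $|\mathcal S|$. Its value is at most $L$ by Lemma 4.2, so (7) holds with $L\sqrt{d|\mathcal S||\mathcal I|}$ in place of $L$. With $\gamma_t=t^{-1/3}$, we obtain the rate $T^{-1/3}$ with no preprocessing and no knowledge of $L$.

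**7.2. Almost-sure convergence.** By Theorem 5.1, $\sum_n\mathbb E[\mathbf d_2(\bar g_{n^2},\mathbb R^d_-)^2]<\infty$. The distance thus tends to $0$ almost surely along the squares. For $n^2\leqslant T<(n+1)^2$, we have $\|\bar g_T-\bar g_{n^2}\|_2\leqslant4\|\mathbf g\|_2/n$, so it does so along all integers.

## Appendix A. Comparison with [KP17]

The proofs above do not depend on this appendix. We take from [KP17] only the objects in terms of which their theorem is stated.

**A.1. The constants.** The surrogate payoff $\mathbf r$ has coordinates

$$
\mathbf r^n(x,f):=\max\{\mathbf g^n(x,y):y\in\mathbf f^{-1}(f)\}.
$$

They are concave in $f$, because $\mathbf f$ and $\mathbf g(x,\cdot)$ are linear. The constants in (1) are defined from the following data.

- Polytopes $(\mathcal F^k)_{k\in\mathcal K}$ have union $\mathcal F$, and the set-valued map $\mathbf f^{-1}$ is affine on each of them.
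- Finitely many polytopes $\mathcal X^\ell$ have union $\Delta(\mathcal I)$, and every $\mathbf r(\cdot,f)$ is affine on each of them. Their vertices form the set $\mathcal A$.
- For $k\in\mathcal K$ and $a\in\mathcal A$, $\mathbf r^{[k]}(a,\cdot)$ is a linear map equal to $\mathbf r(a,\cdot)$ on $\mathcal F^k$. The largest operator norm of these maps is $L_{\mathbf r}$, which the tuning in [KP17] requires to be positive.

In [KP17], $\mathbf r$ is given by the above formula at the vertices of the $\mathcal F^k$, and is interpolated in between. The two definitions agree, since $\mathbf f^{-1}$ is affine on $\mathcal F^k$ and the maximum of a linear form is additive over Minkowski sums.

**Lemma A.1.** *For all $k\in\mathcal K$ and $a\in\mathcal A$, there exists $W^{ka}$ such that $\|W^{ka}\|\leqslant L_{\mathbf r}$, $(a,W^{ka})\in\mathcal P$, and $W^{ka}f=\mathbf r(a,f)$ for all $f\in\mathcal F^k$.*

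*Proof.* Take $f_0$ in the relative interior of $\mathcal F^k$. The union of the cells having the same dimension as $\mathcal F$ is closed and dense in $\mathcal F$. So one of these cells, say $\mathcal F^{k'}$, contains $f_0$. Set

$$
W^{ka}:=\mathbf r^{[k']}(a,\cdot)\qquad\text{and}\qquad\mathbf h(f):=W^{ka}f-\mathbf r(a,f).
$$

Each coordinate of $\mathbf h$ is convex and vanishes on $\mathcal F^{k'}$, which has nonempty interior in $\mathcal F$. A local minimum of a convex function is global, so $\mathbf h\geqslant0$ on $\mathcal F$. Hence $\mathbf g(a,y)\leqslant\mathbf r(a,\mathbf f(y))\leqslant W^{ka}\mathbf f(y)$, which is (3). Finally, on $\mathcal F^k$ the map $\mathbf h$ is affine, nonnegative and zero at the relative interior point $f_0$. It therefore vanishes on $\mathcal F^k$. □

**Proposition A.2.** *The convex hull of the pairs $(a,W^{ka})$ is a polytope in $\mathcal P$ satisfying (4). Hence Theorems 5.1 and 6.1 hold with $L=L_{\mathbf r}$.*

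*Proof.* Let $f\in\mathcal F^k$. Proposition 3.2 gives $x$ with $\mathbf r(x,f)\leqslant0$. Write $x=\sum_a\lambda^aa$ as a convex combination of the vertices of a cell $\mathcal X^\ell$ containing it, and set $W:=\sum_a\lambda^aW^{ka}$. Then $Wf=\sum_a\lambda^a\mathbf r(a,f)=\mathbf r(x,f)\leqslant0$. □

**A.2. The original strategy.** Let $\tilde{\mathcal C}\subset(\mathbb R^{\mathcal S\times\mathcal I})^{\mathcal K\times\mathcal A}$ be the closed convex cone defined by

$$
\tilde g^{ka}\in\mathbb R_+\mathcal F^k\quad\text{for all }k,a,\qquad\sum_{a\in\mathcal A}\mathbf r^{[k]}(a,\tilde g^{ka})\leqslant0\quad\text{for all }k.
$$

Let $\tilde{\mathcal Z}$ be the intersection of its polar cone with the unit ball. The parameters of [KP17] are

$$
\gamma_0=\Big(\frac{7\Lambda}{3\|\mathbf g\|_2}\Big)^{2/3},\qquad\gamma_t=\min\{1,\gamma_0t^{-1/3}\},\qquad\eta_0=\frac{\sqrt{\gamma_0/3}}{|\mathcal I|},\qquad\eta_t=\eta_0t^{-2/3}.
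$$

At stage $t$, their strategy does the following.

- It computes the projection $\tilde z_t$ of $\eta_{t-1}\sum_{\tau<t}\tilde g_\tau$ onto $\tilde{\mathcal Z}$.
- It draws $(k_t,a_t)$ from a law under which $\langle\tilde z_t^{k_ta_t}|f\rangle$ has nonpositive mean for every $f\in\mathcal F$.
- It draws $i_t$ and forms $\hat f_t$ as in Section 4.3, with $x_t=a_t$.
- It sets the block $(k_t,a_t)$ of $\tilde g_t$ to $\hat f_t$, and the other blocks to zero.

**Proposition A.3.** *For $T\geqslant\gamma_0^3$, this strategy satisfies the following bound, which implies (1):*

$$
\mathbb E\left[\mathbf d_2(\bar g_T,\mathbb R^d_-)\right]\leqslant\frac{8\|\mathbf g\|_2^{1/3}\Lambda^{2/3}}{T^{1/3}}+\frac{\|\mathbf g\|_2}{\sqrt T}.
$$

*Proof.* The $\tilde z_t$ are the iterates of Euclidean dual averaging on a compact convex subset of the unit ball, with nonincreasing parameters. The standard regret bound [KM14, Theorem 5.1] reads

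$$
\max_{\tilde z\in\tilde{\mathcal Z}}\sum_{t=1}^T\langle\tilde g_t|\tilde z\rangle\leqslant\sum_{t=1}^T\langle\tilde g_t|\tilde z_t\rangle+\frac1{2\eta_T}+\frac12\sum_{t=1}^T\eta_{t-1}\|\tilde g_t\|_2^2 .
$$

Since $\tilde{\mathcal C}$ is a closed convex cone, the left-hand side equals $\mathbf d_2(\sum_t\tilde g_t,\tilde{\mathcal C})$. Nature chooses $y_t$ without seeing $(k_t,a_t)$, so

$$
\mathbb E\langle\tilde g_t|\tilde z_t\rangle=\mathbb E\langle f_t|\tilde z_t^{k_ta_t}\rangle\leqslant0.
$$

Using (6), $\|\tilde g_t\|_2=\|\hat f_t\|_2$ and $\sum_{t=1}^T\eta_{t-1}\leqslant3\eta_0T^{1/3}$, we obtain

$$
\mathbb E\Big[\mathbf d_2\Big(\sum_{t=1}^T\tilde g_t,\ \tilde{\mathcal C}\Big)\Big]\leqslant\sqrt3\,|\mathcal I|\,\gamma_0^{-1/2}\,T^{2/3}.
$$

Set $W_t:=W^{k_ta_t}$ and $\hat g_t:=W_t\hat f_t$. By Lemma A.1, the linear map $\tilde g\mapsto\sum_{k,a}W^{ka}\tilde g^{ka}$ has norm at most $L_{\mathbf r}\sqrt{|\mathcal K||\mathcal A|}$ and sends $\tilde{\mathcal C}$ into $\mathbb R^d_-$. It also sends $\tilde g_t$ to $\hat g_t$. Hence

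$$
\mathbb E\Big\|\Big(\sum_{t=1}^T\hat g_t\Big)_+\Big\|_2\leqslant\sqrt3\,\Lambda\,\gamma_0^{-1/2}\,T^{2/3}.
$$

The proof of Lemma 5.4 does not use (5). It therefore applies to the pairs $(a_t,W_t)\in\mathcal P$, with $L=L_{\mathbf r}$ and with $\mathbb E_t$ conditioning also on $(k_t,a_t)$. Together with (2) and (8), it gives

$$
\mathbb E\left[\mathbf d_2(\bar g_T,\mathbb R^d_-)\right]\leqslant\frac{(1+\sqrt3)\Lambda\gamma_0^{-1/2}+3\|\mathbf g\|_2\gamma_0}{T^{1/3}}+\frac{\|\mathbf g\|_2}{\sqrt T}.
$$

The result follows because $(1+\sqrt3)(3/7)^{1/3}+3(7/3)^{2/3}<8$. □
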